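# The Cost of Statistical Accuracy for First-Order Methods With and Without Sample Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive sample size methods lower the cost of empirical risk minimization by using one statistical fact: a loss averaged over $n$ samples is uniformly within $V_n$ of its expectation. This paper determines how much that fact can save for smooth convex losses. Let $V_n\propto n^{-1/2}$, and let $\kappa\ge\sqrt N$ be the condition number at accuracy $V_N$. The optimal number of gradient evaluations for reaching this accuracy is $\Theta(N+\sqrt{N\kappa})$, even with unlimited data. If no sample may be evaluated more than $q\ge2$ times, the optimal cost becomes $N+\sqrt{N\kappa}+N^{1/4}\kappa^{3/4}/\sqrt q$, up to a factor $O(\log^{3/4}\kappa)$. On ill-conditioned problems, repeated passes over a fixed training set are therefore polynomially faster in the worst case than every streaming method. The lower bounds apply to arbitrary randomized methods. They are matched by an accelerated method that first doubles its sample and then replaces it periodically without resetting its momentum.

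## 1. Introduction

The worst-case cost of minimizing an average of $N$ smooth convex functions is well understood. With condition number $\kappa$, accelerated variance reduction reaches accuracy $\epsilon$ after $O((N+\sqrt{N\kappa})\log(1/\epsilon))$ gradient evaluations [1]. Up to logarithms, no randomized method does better [18].

Empirical risk minimization (ERM) comes with more information. The empirical loss is uniformly close to the expected loss, and their distance $V_N$, called the statistical accuracy, is also the accuracy one needs. Mokhtari and Ribeiro [11] use this to remove the logarithm from the bounds of several methods by doubling the training set in stages. Their accelerated gradient method, Ada AGD, costs $O(N\sqrt\kappa)$. Their variance reduced method, Ada SVRG, costs $O(N)$, with a proof that needs the condition number to be at most a fiftieth of the sample size. Two questions follow. Can uniform convergence save more than a logarithm when the problem is ill conditioned? And since all large samples define nearly the same objective, is there any need to keep returning to the same one?

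The goal of this paper is to answer both questions. We give the method unlimited data and let it evaluate each sample at most $q$ times. For $q\ge2$, the optimal cost of reaching accuracy $V_N$ is

$$
\min\{N,\kappa\sqrt N\}+\sqrt{N\kappa}+\frac{N^{1/4}\kappa^{3/4}}{\sqrt q}. \tag{1}
$$

This is exact up to constants for $q=\infty$, and up to $O(\log^{3/4}\kappa)$ in general. The second term shows that uniform convergence leaves the finite sum barrier in place. The third shows that fresh samples cannot substitute for repeated ones. For instance, at $\kappa=N^3$ the optimal cost is of order $N^2$, while every method with bounded reuse needs $N^{5/2}$ evaluations up to logarithms.

**Related work.** The closest upper bounds are those of [11] and its predecessor [3]. The closest lower bound is that of Woodworth and Srebro [18]. Their components grow quadratically on orthogonal subspaces, so they violate the uniform convergence assumption of [11]. Their bound also does not depend on reuse. Oracles that allow several evaluations per sample appear in the nonconvex lower bounds of [2], whose rates do not depend on the number allowed.

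Multiple passes are known to improve particular algorithms, such as stochastic gradient descent (SGD) [14, 15]. Our separation concerns all methods. For federated optimization under interpolation, [13] obtains the minimax rate with reuse and leaves open whether fresh samples suffice. The variance reduced methods of [8, 10] match local statistical rates for strongly convex problems with regular Hessians, which we do not assume.

Our construction uses the affine chains of [12], the random directions of [18], a radial term as in [5], and cube smoothing as in [6]. Letting each sample select random affine pieces recalls [7]. The new ingredient is a delayed copy of every piece in every sample. The epochs of our method are those of MiG [19], run on fresh data as in [8]. Their analysis uses a stability argument in the spirit of [9, 17], and the errors accumulate as they do for inexact oracles [4].

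## 2. Problem Formulation

Let $z_1,z_2,\dots$ be independent samples from a distribution $P$, and let $f(w,z)$ be a loss with $w\in\mathbb R^p$. Define

$$
L(w)=\mathbb E f(w,Z),\qquad L_n(w)=\frac1n\sum_{i=1}^nf(w,z_i).
$$

We write $L_S$ for the average over a batch $S$. The following are the hypotheses of [11], with a name for the norm of the minimizer.

**Assumption 1.** Each $f(\cdot,z)$ is convex with an $M$-Lipschitz gradient. The function $L$ is finite and has a minimizer $w^*$ with $\|w^*\|\le D$.

**Assumption 2.** For all $n\ge1$,
$$
\mathbb E\sup_{w\in\mathbb R^p}|L_n(w)-L(w)|\le V_n:=\gamma/\sqrt n. \tag{2}
$$

Rates $n^{-\alpha}$ with $\alpha>1/2$ are also allowed in [11]. If required for all $n$, they force the loss to be deterministic, because the Marcinkiewicz–Zygmund inequality bounds $\sqrt n\,\mathbb E|L_n(w)-L(w)|$ below by a constant times $\mathbb E|f(w,Z)-L(w)|$. If required only for $n\le N$, they are weaker than (2) with the same $V_N$, so our lower bounds cover them.

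A *method* is a randomized procedure that knows $p,M,D,\gamma$. It adaptively submits queries $(i,w)$, receives $f(w,z_i)$ and $\nabla f(w,z_i)$, and finally outputs a point $\hat w$. Its memory, computation and query points are unrestricted. It has *reuse* $q$ if, whatever answers it receives, it queries no index more than $q$ times. Minibatch SGD on a stream has reuse one, with or without momentum. Streaming SVRG has reuse two.

For an integer $N\ge1$, define the condition number $\kappa=MD^2/V_N$. Let $T_q$ be the smallest number of queries with which, in every dimension, some method of reuse $q$ guarantees
$$
\mathbb E L(\hat w)-L(w^*)\le V_N
$$
under Assumptions 1 and 2. We assume $\kappa\ge10^4$ throughout. The letters $c$ and $C$ denote positive universal constants, and logarithms are natural.

The target in [11] is stated for a regularized risk. With $R_N(w)=L_N(w)+V_N\|w\|^2/(2D^2)$, whose condition number is $1+\kappa$, it reads $\mathbb E[R_N(\hat w)-\min R_N]\le V_N$. This implies
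$$
\mathbb EL(\hat w)\le\mathbb ER_N(\hat w)+V_N\le\mathbb ER_N(w^*)+2V_N\le L(w^*)+\tfrac52V_N .
$$
We prove our lower bounds for excess risk $3V_N$, so they apply to that target too.

Rescaling $w$ and $f$, we use from now on the normalization
$$
D=1,\qquad V_N=1,\qquad M=\kappa,\qquad\gamma=\sqrt N. \tag{3}
$$

## 3. Layered Losses

A hard instance must hide many directions from the method while keeping its losses close to each other on all of $\mathbb R^p$. In this section we build one family that serves for both limited and unlimited reuse.

Fix positive integers $K,b,Q,d$, and set $\delta=1/K$ and $\sigma=12\sqrt{Kb}$. A *piece* is a pair $(k,a)\in[K]\times[b]$, and $k$ is its *layer*. Split $\mathbb R^p$ into $Kb$ coordinate blocks of dimension $d$, one for each piece. Let $v_{ka}$ be a unit vector in block $(k,a)$.

A sample is a string $z\in[b]^K$. It *picks* the piece $(k,z(k))$ in each layer. The *depth* of a piece in this sample is
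$$
h_z(k,a)=\begin{cases}k&\text{if }a=z(k),\\k+Q&\text{otherwise.}\end{cases}
$$
Thus every piece occurs in every sample, but those not picked are delayed by $Q$ layers. Define
$$
s_0(w)=\sigma(\|w\|-1)_+^2-12,\qquad s_{ka}(w,z)=\sigma\langle v_{ka},w\rangle-\delta h_z(k,a),
$$
and
$$
f(w,z)=\mathbb E_u\max\Big\{s_0(w)+u_0,\ \max_{k,a}\big(s_{ka}(w,z)+u_{ka}\big)\Big\}, \tag{4}
$$
where the entries of $u$ are independent and uniform on $[-\delta/4,\delta/4]$.

We use two distributions. The distribution $P_{\rm diag}$ is uniform on the $b$ constant strings, and $P_{\rm prod}$ is uniform on $[b]^K$.

**Proposition 1.** *Each loss in (4) is convex with a $10^4K^2b$-Lipschitz gradient. All of them attain their minimum $-12$ at a common unit vector. Moreover, for a universal constant $C_0\ge1$ and all $n\geq 1$,*
$$
\mathbb E\sup_w|L_n(w)-L(w)|\le\frac{Q}{K\sqrt n}\times
\begin{cases}\frac12\sqrt{b-1}&\text{under }P_{\rm diag},\\[2pt] C_0\sqrt{b\log(eK)}&\text{under }P_{\rm prod}.\end{cases} \tag{5}
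$$

*Proof.* See Section 6.1.

The point of (5) is that the statistical error is governed by the $b$ pieces of one layer, although $Kb$ directions are hidden. A query typically uncovers only the shallowest unknown piece of the queried sample. Under $P_{\rm prod}$, a method that stays with one sample for more than $Q$ queries reaches the delayed pieces and can uncover many at once. We will show that a method that must leave earlier has to make order $Kb$ queries.

## 4. Complexity Analysis

In this section we derive the lower bounds by choosing the parameters of (4). We then give a method that matches them.

### 4.1 Unlimited Reuse

**Theorem 2.** *For every $N\ge1$ and $\kappa\ge10^4$ there is a dimension in which any method that guarantees expected excess risk at most $3V_N$ under Assumptions 1 and 2 needs at least*
$$
c\big(\min\{N,\kappa\sqrt N\}+\sqrt{N\kappa}\big)
$$
*queries.*

*Proof.* See Section 6.2.

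Theorem 2 shows that the restriction $\kappa=O(N)$ in the analysis of Ada SVRG is necessary for any method of linear cost. It also shows that the $O(N\sqrt\kappa)$ bound of Ada AGD can be improved by a factor of order at most $\sqrt N$.

### 4.2 Limited Reuse

**Theorem 3.** *For every $N\ge1$, $\kappa\ge10^4$ and $q\ge1$ there is a dimension in which any method of reuse $q$ that guarantees expected excess risk at most $3V_N$ under Assumptions 1 and 2 needs at least*
$$
\frac{c\,N^{1/4}\kappa^{3/4}}{(q+\log\kappa)^{1/2}\log^{1/4}\kappa}
$$
*queries.*

*Proof.* See Section 6.3.

For bounded $q$ and $\kappa\ge N$, this exceeds the bound of Theorem 2 by a factor $(\kappa/N)^{1/4}$, up to logarithms. In particular, the accelerated dependence $\sqrt\kappa$ is impossible on a stream. Once $\kappa\gg N^3\log^3\kappa$, even the full-gradient method Ada AGD has a lower worst-case cost than every method with bounded reuse.

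### 4.3 A Matching Adaptive Sample Size Method

The method keeps an iterate $x$ and a momentum point $y$, and uses the stepsize $\eta=1/(36M)$. An *epoch* takes a batch $S$ of size $m$ and a parameter $\tau\in(0,1/2]$. It starts from $x_0=(1-\tau)x+\tau y$ and computes
$$
x_{t+1}=x_t-\eta\big(\nabla f(x_t,\zeta_t)-\nabla f(x,\zeta_t)+\nabla L_S(x)\big),\qquad 0\le t<m. \tag{6}
$$
It then replaces $(x,y)$ by
$$
x^+=\frac1m\sum_{t=1}^mx_t,\qquad y^+=y+\frac{x_m-x_0}{\tau}. \tag{7}
$$
In a *fresh* epoch, $S$ and all the $\zeta_t$ are new samples. In a *replay* epoch, the $\zeta_t$ are drawn independently and uniformly from $S$. Both kinds cost $3m$ queries.

> **Algorithm 1: Doubling and replacing the sample**
>
> **Input:** a power of two $b$ and integers $J,r\ge1$.
>
> 1. Set $x=y=0$ and $\tau=1/2$.
> 2. For $m=1,2,4,\dots,b$, run one fresh epoch of size $m$.
> 3. Repeat the following round $J$ times.
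>    - If $r=1$, run one fresh epoch of size $b$.
>    - If $r\ge2$, draw a new batch of size $b$ and run $r$ replay epochs on it.
>
>    Before each of these epochs, replace $\tau$ by the positive root $\tau'$ of $\tau'^2=(1-\tau')\tau^2$.
> 4. Output $x$.

**Proposition 4.** *Under Assumptions 1 and 2, Algorithm 1 makes at most $9bJr$ queries, and its output satisfies*
$$
\mathbb EL(x)-L(w^*)\le\frac{144MD^2}{bJ^2r^2}+14JV_b. \tag{8}
$$

*Proof.* See Section 6.4.

The first term in (8) is the accelerated rate for $Jr$ epochs on a fixed sum. The second charges the statistical accuracy of the batch once for each replacement. Balancing them gives the exponents in (1).

**Theorem 5.** *For every $q\ge2$,*
$$
T_q\le C\big(\min\{N,\kappa\sqrt N\}+N^{1/4}\kappa^{3/4}\big).
$$
*For $18\log\kappa\le q\le\infty$,*
$$
T_q\le C\Big(\min\{N,\kappa\sqrt N\}+\sqrt{N\kappa}+\frac{N^{1/4}\kappa^{3/4}}{\sqrt q}\Big).
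$$

*Proof.* See Section 6.5.

Theorems 2, 3 and 5 together establish (1). The bounds agree up to constants when $\kappa\le N$ and $q\ge2$, and also when $q\ge\max\{18\log\kappa,\sqrt{\kappa/N}\}$. They agree up to $O(\log^{1/4}\kappa)$ for all $q\ge18\log\kappa$, and up to $O(\log^{3/4}\kappa)$ for all $q\ge2$.

## 5. Discussions

We have characterized the cost of statistical accuracy under the hypotheses used by first-order adaptive sample size methods. There are three regimes.

**(i)** If $\kappa\le\sqrt N$, the cost is $\Theta(\kappa\sqrt N)$, and SGD attains it.

**(ii)** If $\sqrt N\le\kappa\le N$, the cost is $\Theta(N)$. The linear bound of [11] is optimal, and two evaluations per sample suffice to attain it.

**(iii)** If $\kappa\ge N$, the cost is $\Theta(\sqrt{N\kappa})$. Up to logarithms, attaining it requires evaluating some sample $\sqrt{\kappa/N}$ times, however much fresh data is available.

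Regime (iii) is the range $N\le(MD^2/\gamma)^2$, so it concerns problems whose curvature is large compared with their statistical fluctuations. The hard instances have dimension polynomial in $\kappa$, and smaller costs may be possible in low dimension. Two gaps remain. One is the logarithmic factor between Theorems 3 and 5. The other is the case $q=1$, where our lower bounds hold but we match them only in regime (i).

## 6. Appendix

### 6.1 Proof of Proposition 1

**Convexity and the minimum.** The loss is an average of maxima of convex functions, so it is convex. Since $u$ has mean zero, $f\ge s_0\ge-12$ and $f\ge s_{ka}$ for every piece. At the unit vector $w^*=-(Kb)^{-1/2}\sum_{k,a}v_{ka}$ we have $s_0=-12$ and $s_{ka}\le-12-\delta$. Hence $f(w^*,z)=-12$ for all $z$.

**Smoothness.** If $\|w\|\ge3$, then $\sigma\ge12$ gives
$$
s_0(w)\ge\sigma(\|w\|^2-2\|w\|)\ge\sigma\|w\|\ge s_{ka}(w,z)+\delta. \tag{9}
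$$
Thus $f=s_0$ near such points, and $\nabla s_0$ is $2\sigma$-Lipschitz.

For the remaining points, write $f=\Phi(s(w))$ with $\Phi(s)=\mathbb E\max_j(s_j+u_j)$. The vector $\nabla\Phi(s)$ is the distribution of the almost surely unique maximizing index. The laws of $s+u$ and $s'+u$ have total variation distance at most $(2/\delta)\|s-s'\|_1$. Therefore
$$
\|\nabla\Phi(s)-\nabla\Phi(s')\|_1\le(4/\delta)\|s-s'\|_1 .
$$
Every mollification of $\Phi$ satisfies the same bound. Its Hessian is symmetric with $\ell_1$ operator norm at most $4/\delta$, so its spectral norm is also at most $4/\delta$. Passing to the limit, $\nabla\Phi$ is $(4/\delta)$-Lipschitz in the Euclidean norm.

On the ball of radius 3 we have $\|\nabla s_0\|\le4\sigma$. Since the $v_{ka}$ are orthonormal, the Jacobian of $w\mapsto s(w)$ has squared norm at most $17\sigma^2$ there. By the chain rule, $\nabla f$ is Lipschitz on this ball with constant
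$$
68\sigma^2/\delta+2\sigma\le10^4K^2b .
$$
Splitting a segment where it crosses the sphere of radius 3 gives the global bound.

**Uniform convergence.** For a set $U$ of pieces, let $\mathcal A_U$ be the set of strings that pick no piece of $U$. Fix $w$ and $u$, and put
$$
\phi_k(a)=\sigma\langle v_{ka},w\rangle-\delta k+u_{ka},\qquad
g_0=\max\Big\{s_0(w)+u_0,\ \max_{k,a}\phi_k(a)-Q\delta\Big\}.
$$
The number $g_0$ does not depend on $z$. The maximum inside (4) equals $g(z)=\max\{g_0,\max_k\phi_k(z(k))\}$, and it lies in $[g_0,g_0+Q\delta]$. Consequently
$$
g(z)=g_0+Q\delta-\int_0^{Q\delta}\mathbf 1\{z\in\mathcal A_{U_\theta}\}\,d\theta,\qquad U_\theta=\{(k,a):\phi_k(a)>g_0+\theta\}.
$$
Let $P_n$ be the empirical measure. Averaging over $u$ gives
$$
\sup_w|L_n(w)-L(w)|\le\frac QK\max_U|P_n(\mathcal A_U)-P(\mathcal A_U)|. \tag{10}
$$

Under $P_{\rm diag}$, the maximum in (10) is at most the total variation distance between $P_n$ and $P$. Its expectation is at most $\frac b2\sqrt{\frac1{bn}(1-\frac1b)}=\frac12\sqrt{(b-1)/n}$.

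Under $P_{\rm prod}$ we use the bracketing inequality [16, Theorem 2.14.2]. For a class of functions $\varphi$ with values in $[0,1]$, it states that
$$
\sqrt n\,\mathbb E\sup_\varphi|P_n\varphi-P\varphi|\le C\int_0^1\sqrt{1+\log\mathcal N(\varepsilon)}\,d\varepsilon .
$$
Here $\mathcal N(\varepsilon)$ is the least number of brackets $[\varphi_-,\varphi_+]$ with $\|\varphi_+-\varphi_-\|_{L_2(P)}\le\varepsilon$ that cover the class.

The picks are independent, so $P(\mathcal A_U)\le e^{-|U|/b}$. Let $j=\lceil2\log(1/\varepsilon)\rceil$. If $|U|\le jb$, bracket $\mathbf 1_{\mathcal A_U}$ by itself. Otherwise choose $U'\subset U$ with $|U'|=jb$ and use the bracket $[0,\mathbf 1_{\mathcal A_{U'}}]$, whose size is at most $e^{-j/2}\le\varepsilon$.

There are at most $(eK)^b$ sets of at most $b$ pieces, and hence at most $(eK)^{jb}$ sets of at most $jb$ pieces. Thus $\mathcal N(\varepsilon)\le2(eK)^{jb}$, and the integral is at most $C\sqrt{b\log(eK)}$. With (10), this proves (5). ∎

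### 6.2 Proof of Theorem 2

We first reduce the problem to a process on pieces, which is also used for Theorem 3. Consider a method with at most $T$ queries. Since the samples are i.i.d., we may relabel them in order of first use and assume that only $z_1,\dots,z_T$ are queried. Draw the $v_{ka}$ independently and uniformly from the unit spheres of their blocks.

The *truncated run* maintains a set $\mathcal K$ of *known* pieces, initially empty. It answers a query $(i,w)$ as follows.

1. The *stopping depth* $k$ is the first layer in which the pick of $z_i$ is unknown. That pick is *discovered* and added to $\mathcal K$. If all picks of $z_i$ are known, set $k=12K$.
2. The layers numbered at most $k-Q$ are *opened*: all their pieces are added to $\mathcal K$.
3. The answer is computed from (4) with all pieces outside the updated set $\mathcal K$ deleted.

Write $\mathcal K_t$ for the known set after $t$ queries.

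**Lemma 6.** *Let $d\ge4608(T+1)\sigma^2/\delta^2$, and let $P$ be $P_{\rm diag}$ or $P_{\rm prod}$. Suppose that, with probability at least $7/8$, the truncated run ends with at most $b/2$ known pieces in layer $K$. Then for some choice of the $v_{ka}$, the method has expected excess risk greater than 3 on the true losses (4).*

*Proof.* Let $w_1,\dots,w_T$ be the query points of the truncated run, and let $w_{T+1}$ be its output. Let $\mathcal G$ be the event that
$$
\sigma|\langle v_{ka},w_t\rangle|\le\delta/8\quad\text{whenever }t\le T+1,\ \|w_t\|\le3,\ (k,a)\notin\mathcal K_{t-1}.
$$
Condition on the samples, the method's random bits, $\mathcal K_{t-1}$ and the vectors of its pieces. This determines $w_t$. The other vectors have not been used, so they are still uniform. Their second moments $\mathbb E\langle v_{ka},w_t\rangle^2$ sum to at most $\|w_t\|^2/d$. Markov's inequality and a union bound give
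$$
\Pr(\mathcal G^c)\le\frac{576(T+1)\sigma^2}{\delta^2d}\le\frac18 .
$$

We claim that on $\mathcal G$ every truncated answer is the true answer. For $\|w_t\|>3$ this follows from (9). Otherwise, let $k$ be the stopping depth. Every deleted piece has depth at least $k+1$ in the queried sample, so its perturbed value at $w_t$ is at most $-\delta k-5\delta/8$.

If a pick was discovered, it was unknown before the query, and its perturbed value is at least $-\delta k-3\delta/8$. If $k=12K$, then $s_0+u_0\ge-\delta k-\delta/4$. In both cases the deleted pieces have no effect in a neighborhood of $w_t$. By induction, the true and truncated runs coincide on $\mathcal G$.

With probability at least $3/4$, both $\mathcal G$ and the event in the hypothesis occur. On their intersection, if $\|\hat w\|>3$ then $L(\hat w)>0$ by (9). Otherwise, every string $z$ whose last pick is unknown satisfies
$$
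f(\hat w,z)\ge s_{K,z(K)}(\hat w,z)\ge-1-\delta/8\ge-2.
$$
These strings have probability at least $1/2$, so $L(\hat w)\ge-7$. The excess risk is therefore at least 5 in both cases, and its expectation is at least $15/4$. Some fixed choice of the vectors attains at least this average. ∎

**The term $\sqrt{N\kappa}$.** Take $P_{\rm diag}$ and $Q=12K$. No layer is ever opened, and the piece $(K,a)$ becomes known only after $K$ queries to samples equal to $(a,\dots,a)$. By Lemma 6, any method with $T\le Kb/2$ fails.

Suppose $\kappa\ge10^4N$. Choose $b=\lceil N/36\rceil\le N$ and $K=\lfloor\sqrt{\kappa/(10^4b)}\rfloor\ge1$. Proposition 1 gives smoothness at most $\kappa$ and uniform error at most $6\sqrt{(b-1)/n}\le\sqrt{N/n}$. Both assumptions hold, and
$$
Kb/2\ge\sqrt{\kappa b}/400\ge\sqrt{N\kappa}/2400 .
$$
If $\kappa<10^4N$, then $\sqrt{N\kappa}\le100\min\{N,\kappa\sqrt N\}$, and the next bound suffices.

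**The term $\min\{N,\kappa\sqrt N\}$.** This is a standard two-point argument. Let $\rho=\max\{1,\sqrt{\gamma/M}\}$ and $\lambda=\gamma/(2\rho)$, so that $\lambda^2=\frac14\min\{N,\kappa\sqrt N\}$. We show that $T\le\lambda^2/6144$ queries do not suffice. If $\lambda<64$, this means $T=0$, and the instance above with $K=b=1$ proves the claim. Assume then that $\lambda\ge64$.

Let $\psi(x)=\lambda x^2/(2\rho)$ for $|x|\le\rho$ and $\psi(x)=\lambda(|x|-\rho/2)$ otherwise. For $w\in\mathbb R$ and $z=\pm1$, define
$$
f(w,z)=16w^2+\psi(w-2\rho z).
$$
Its smoothness is $32+\lambda/\rho\le M$. Also $|f(w,1)-f(w,-1)|\le4\rho\lambda=2\gamma$. The empirical frequency of $z=1$ has mean absolute error at most $1/(2\sqrt n)$, so (2) holds.

Consider the two distributions with $\mathbb Ez=\pm\theta$, where $\theta=32/\lambda\le1/2$. On $[-\rho,\rho]$ we have $L(w)=16w^2\mp32w$ up to a constant. The minimizer is $\pm1$, and an output that is zero or has the wrong sign has excess risk at least 16.

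The Kullback–Leibler divergence between the two laws of $T$ samples is $T\theta\log\frac{1+\theta}{1-\theta}\le3T\theta^2\le1/2$. By Pinsker's inequality, the sign is missed with probability at least $1/4$ under one of the distributions. The expected excess risk is then at least 4. ∎

### 6.3 Proof of Theorem 3

The main step is to show that a sample cannot get through $Q$ layers on the discoveries of other samples unless many queries have been spent on those layers. This must hold even though the method can store samples, inspect their known picks, and return to the most promising ones.

**Lemma 7.** *Let $P=P_{\rm prod}$. Suppose that $Q$ divides $K$, that $Q\ge\max\{3q,5\log(K^2b)\}$, and that the method has reuse $q$ and makes $T\le Kb/16$ queries. With probability at least $15/16$, the truncated run ends with no known piece in layer $K$.*

*Proof.* Let $\mathcal F_t$ be generated by all the vectors $v_{ka}$, the method's random bits, the sets $\mathcal K_0,\dots,\mathcal K_t$, and the indicators
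$$
\mathbf 1\{z_i(k)=a\},\qquad i\le T,\quad(k,a)\in\mathcal K_t .
$$
The first $t$ answers are $\mathcal F_t$-measurable. So are the next query and its stopping depth.

Given $\mathcal F_t$, the picks that lie outside $\mathcal K_t$ are independent, and each is uniform on the unknown pieces of its layer. This follows by induction on $t$. A step reveals at most one pick, selected using $\mathcal F_t$, and tests every other pick in that layer for equality with it. It also reveals all picks in a set of layers determined by $\mathcal F_t$. Each of these operations leaves the remaining picks independent and uniform.

Partition the layers into windows $W_j=\{(j-1)Q+1,\dots,jQ\}$ for $1\le j\le K/Q$. Fix a sample $i$ and a window $j$. Call a query *eligible* if it is made to a sample other than $i$, its stopping depth $k$ lies in $W_j$, and fewer than $b/2$ pieces of layer $k$ were known before it. Call an eligible query a *hit* if it discovers $(k,z_i(k))$.

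Let $I_t$ and $H_t$ count the eligible queries and the hits up to time $t$. Eligibility is determined before the query is answered, and an eligible query is a hit with conditional probability at most $2/b$. Since $1+2/b\le e^{2/b}$, the process
$$
Z_t^{ij}=2^{H_t}e^{-2I_t/b}
$$
is a supermartingale with $Z_0^{ij}=1$. By Markov's inequality and a union bound,
$$
\Pr\big(Z_T^{ij}\ge e^{Q/5}\text{ for some }i,j\big)\le TKe^{-Q/5}\le1/16. \tag{11}
$$

Now suppose that some piece of layer $K$ is known at the end. Then some query had stopping depth at least $K$. There are at most $T$ discoveries in total, so some window $W_j$ contains at most $Qb/16$ of them.

Consider the first query whose stopping depth is at least $jQ$, and let $i$ be its sample. No layer of $W_j$ was opened before this query. The picks of $z_i$ in the first $Q-1$ layers of $W_j$ were already known, so each was discovered by an earlier query.

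At most $q-1$ of these picks were discovered by queries to sample $i$ itself. At most $Q/8$ were discovered in a layer that already had $b/2$ known pieces, because each such layer accounts for at least $b/2$ discoveries. All the others are hits. For this pair $(i,j)$ we obtain
$$
H_T\ge Q-q-Q/8\ge Q/2,\qquad I_T\le Qb/16 .
$$
Hence $Z_T^{ij}\ge2^{Q/2}e^{-Q/8}\ge e^{Q/5}$, and (11) completes the proof. ∎

It remains to choose the parameters. Put
$$
\Lambda=\log\kappa,\qquad Q=3q+\lceil5\Lambda\rceil,\qquad\beta=\frac{\sqrt{N\kappa/\Lambda}}{200C_0Q}.
$$
Up to a constant, the bound in Theorem 3 equals $\sqrt{\beta\kappa}$. If $\beta\le N$, it follows from Theorem 2.

Suppose $\beta>N$, and let $b=\lfloor\beta\rfloor\ge\beta/2$. Then
$$
bQ^2\le\beta^2Q^2/N\le\kappa/10^4 .
$$
There is therefore a largest positive multiple $K$ of $Q$ with $10^4K^2b\le\kappa$. It satisfies $K\ge\sqrt{\kappa/b}/200$ and $eK\le\kappa$. By Proposition 1, Assumption 1 holds. Assumption 2 holds because
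$$
\frac{C_0Q\sqrt{b\log(eK)}}K\le200C_0Qb\sqrt{\Lambda/\kappa}\le\sqrt N .
$$
The conditions on $Q$ in Lemma 7 hold since $K^2b\le\kappa$. By Lemmas 6 and 7, a successful method needs more than $Kb/16\ge\sqrt{b\kappa}/3200$ queries. ∎

### 6.4 Proof of Proposition 4

We begin by turning (2) into a bound on gradients.

**Lemma 8.** *For fixed $w$, we have $\mathbb E\|\nabla L_n(w)-\nabla L(w)\|^2\le2MV_n$.*

*Proof.* Let $\xi=\nabla L_n(w)-\nabla L(w)$. Convexity of $L_n$ and smoothness of $L$ give
$$
(L_n-L)(w+\xi/M)-(L_n-L)(w)\ge\|\xi\|^2/(2M).
$$
The first term has expectation at most $V_n$, and the second has expectation zero. ∎

We also need the usual inequality for one inexact gradient step. Let $F$ have an $M$-Lipschitz gradient, let $\eta\le1/(2M)$, and let $w'=w-\eta(\nabla F(w)+e)$. For every $\bar w$,
$$
F(w')\le F(w)+\langle\nabla F(w),\bar w-w\rangle-\langle e,w-\bar w\rangle+\eta\|e\|^2+\frac{\|w-\bar w\|^2-\|w'-\bar w\|^2}{2\eta}. \tag{12}
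$$
To see this, combine the smoothness upper bound at $w$ with the identity
$$
2\eta\langle\nabla F(w)+e,w'-\bar w\rangle=\|w-\bar w\|^2-\|w'-\bar w\|^2-\|w'-w\|^2
$$
and the inequality $-\langle e,w'-w\rangle\le\eta\|e\|^2+\|w'-w\|^2/(4\eta)$.

**Lemma 9.** *Fix $x,y$, and let $A=2\eta m/\tau^2$. An epoch satisfies*
$$
\mathbb E\big[A(F(x^+)-F(w^*))+\|y^+-w^*\|^2\big]\le(1-\tau)A(F(x)-F(w^*))+\|y-w^*\|^2+A\varepsilon. \tag{13}
$$
*For a replay epoch, this holds conditionally on $S$ with $F=L_S$ and $\varepsilon=0$. For a fresh epoch, it holds with $F=L$ and $\varepsilon=3V_m$.*

*Proof.* Let $\xi=\nabla L_S(x)-\nabla F(x)$. This vector is zero in a replay epoch and has mean zero in a fresh one. Define
$$
B_t=\mathbb E\big[F(x)-F(x_t)-\langle\nabla F(x_t),x-x_t\rangle\big]\ge0,\qquad X_t=-\mathbb E\langle\xi,x_t\rangle .
$$
Smoothness and convexity of each loss give
$$
\|\nabla f(w,z)-\nabla f(x,z)\|^2\le2M\big(f(x,z)-f(w,z)-\langle\nabla f(w,z),x-w\rangle\big). \tag{14}
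$$
The gradient error $e_t$ in (6) has conditional mean $\xi$, so (14) implies $\mathbb E\|e_t\|^2\le\mathbb E\|\xi\|^2+2MB_t$.

Apply (12) at $x_t$ with $\bar w=(1-\tau)x+\tau w^*$. By convexity, the first two terms on its right side have expectation at most $(1-\tau)(F(x)-B_t)+\tau F(w^*)$. Next, note that
$$
x_0-\bar w=\tau(y-w^*),\qquad x_m-\bar w=\tau(y^+-w^*),\qquad1-\tau-2M\eta\ge\tfrac14 .
$$
Averaging over $t$ and using convexity at $x^+$ proves (13) with
$$
\varepsilon=\eta\,\mathbb E\|\xi\|^2+\frac1m\sum_{t<m}\big(X_t-\tfrac14B_t\big). \tag{15}
$$
For a replay epoch this is at most zero.

For a fresh epoch we bound $X_t$ by changing one sample. Let $z$ be the first element of $S$. Replace it by an independent copy $z'$, keep the $\zeta_t$, and denote the resulting iterates by $x_t'$. Put $\Delta_t=x_t-x_t'$, $g=\nabla f(x,z)$ and $g'=\nabla f(x,z')$.

The iterate $x_t$ is symmetric in the elements of $S$. The iterate $x_t'$ has the same law and is independent of $z$. Consequently
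$$
\mathbb E\langle g,\Delta_t\rangle=-X_t,\qquad\mathbb E\langle g',\Delta_t\rangle=X_t, \tag{16}
$$
and
$$
\mathbb E[f(x_t,z)-f(x_t',z)]=\mathbb E[(L_S-L)(x_t)]\ge-V_m. \tag{17}
$$

The map $w\mapsto w-\eta\nabla f(w,\zeta_t)$ is nonexpansive, since $\eta\le2/M$. Thus $\|\Delta_{t+1}+\frac\eta m(g-g')\|\le\|\Delta_t\|$, which implies
$$
\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-\frac{2\eta}m\langle g-g',\Delta_{t+1}\rangle .
$$
Let $Y=\max_{t<m}\sum_{j\le t}X_j$. It is finite because the iterates have finite second moments, and it is nonnegative because $X_0=0$. Summing the last inequality and using (16) gives
$$
\mathbb E\|\Delta_t\|^2\le4\eta Y/m\qquad(t<m). \tag{18}
$$

On the other hand, smoothness at $x_t'$ and Young's inequality give
$$
f(x_t,z)-f(x_t',z)\le\langle g,\Delta_t\rangle+\frac{\|\nabla f(x_t',z)-g\|^2}{16M}+\frac{9M}2\|\Delta_t\|^2 .
$$
By (14) and the independence of $x_t'$ and $z$, the middle term has expectation at most $B_t/8$. Taking expectations and using (16)–(18) with $\eta=1/(36M)$, we find
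$$
X_t\le V_m+\frac{B_t}8+\frac Y{2m}.
$$
It follows that $Y\le mV_m+\frac18\sum_{t<m}B_t+Y/2$, and hence
$$
\sum_{t<m}X_t\le Y\le2mV_m+\frac14\sum_{t<m}B_t .
$$
Substituting this and Lemma 8 into (15) gives $\varepsilon\le V_m/18+2V_m\le3V_m$. ∎

We now combine the epochs. Let $A_j$ and $\tau_j$ be the values of $A$ and $\tau$ in epoch $j$, and put $A_0=4\eta$. The schedule of Algorithm 1 gives $(1-\tau_j)A_j=A_{j-1}$ for every $j\ge1$. Define
$$
\Psi_j=\mathbb E\big[A_j(L(x)-L(w^*))+\|y-w^*\|^2\big],
$$
where $(x,y)$ is the state after epoch $j$. Since $L(0)-L(w^*)\le MD^2/2$, we have $\Psi_0\le2D^2$. Let $\bar A$ be the last weight, which is also the largest.

In the doubling phase $A=8\eta m$. By Lemma 9, this phase increases $\Psi$ by at most
$$
24\eta\gamma\sum_{m=1,2,4,\dots,b}\sqrt m\le11(8\eta b)V_b\le11\bar AV_b .
$$

A round with $r=1$ increases $\Psi$ by at most $3\bar AV_b$. In a round with $r\ge2$, the new batch is independent of the incoming state, so replacing $L$ by $L_S$ leaves $\Psi$ unchanged. The replay epochs do not increase the resulting potential. Changing back to $L$ costs at most $\bar AV_b$, by (2) and $\mathbb EL_S(w^*)=L(w^*)$. Altogether,
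$$
\mathbb EL(x)-L(w^*)\le2D^2/\bar A+(11+3J)V_b .
$$

Each of the $Jr$ epochs in step 3 increases $1/\tau$ by at least $1/2$. Hence $\bar A\ge2\eta b(Jr/2)^2=bJ^2r^2/(72M)$, which proves (8). The number of queries is at most $6b+3bJr\le9bJr$. ∎

### 6.5 Proof of Theorem 5

**The bound $\kappa\sqrt N$.** Run SGD from the origin on fresh samples, with stepsize $\eta=1/(4M\gamma)$, for $T=\lceil4M\gamma\rceil$ steps. By (12) with $\bar w=w^*$ and Lemma 8 with $n=1$, the average of the iterates has expected excess risk at most $1/(2\eta T)+2\eta M\gamma\le1$. Thus $T_q\le\lceil4\kappa\sqrt N\rceil$ for all $q\ge1$.

**Parameters of Algorithm 1.** Given $r$, let
$$
J=\Big\lceil\Big(\frac\kappa{Nr^2}\Big)^{1/4}\Big\rceil,
$$
and let $b$ be the power of two in $[1764J^2N,\,3528J^2N)$. Under the normalization (3), each term of (8) is at most $1/3$. The number of queries is
$$
O(NrJ^3)=O\big(Nr+N^{1/4}\kappa^{3/4}/\sqrt r\big). \tag{19}
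$$
With $r=1$, every epoch is fresh and no sample is queried more than twice. Together with the SGD bound, this proves the first claim. It also proves the second claim when $\kappa\le N$, since then $N^{1/4}\kappa^{3/4}\le\sqrt{N\kappa}$.

**Larger reuse.** Let $\kappa>N$ and $q\ge18\log\kappa$, and choose
$$
r=\min\big\{\lceil\sqrt{\kappa/N}\rceil,\ \lfloor q/18\rfloor\big\}.
$$
Then (19) has the required order. It remains to enforce the reuse limit when $q$ is finite. Draw all replay indices in advance, and output the origin if they would cause a sample to be queried more than $q$ times.

A sample in a replay batch is queried $r+2\nu$ times, where $\nu$ is binomial with mean $r$. This exceeds $q$ only if $\nu\ge q/3$. The Chernoff bound $\Pr(\nu\ge h)\le2^{-h}$, valid for $h\ge6r$, bounds this probability by $2^{-q/3}\le\kappa^{-4}$.

Since $J\le2(\kappa/N)^{1/4}$, the number of replay samples is $Jb\le28224\kappa\le3\kappa^2$. The origin is therefore returned with probability at most $3\kappa^{-2}$, and its excess risk is at most $\kappa/2$. Excess risk is nonnegative, so the modified method has expected excess risk at most $2/3+3/(2\kappa)\le1=V_N$. ∎
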